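\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries Rate Matching on Manifolds:\\ Every Smooth Objective, for All Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretizing a dissipative Hamiltonian system is a useful way to design an optimization method if the convergence rate survives. Fran\c ca, Barp, Girolami and Jordan stated such a ``rate-matching'' principle for presymplectic integrators, over exponentially long times and under a condition on the damping. We prove a rate-matching theorem for all time, every constant damping, and every smooth objective on a Riemannian manifold. Whenever the flow converges to the minimum from a compact sublevel set, the worst-case rates of the flow and of dissipative RATTLE bound each other after replacing $t$ by $t^{1-\delta}$, for any $\delta>0$ and uniformly in the small step size. No convexity, nondegeneracy, analyticity or \L ojasiewicz inequality is assumed. The theorem covers a class of integrators that we call isotropic, and it fails for some presymplectic integrators outside this class. We also show that the earlier $O(h^r)$ estimate for the Hamiltonian is false in general, but holds for all time near a nondegenerate minimizer under Nesterov's damping.
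\end{abstract}

\tableofcontents

\section{Introduction}

Consider the problem
\begin{equation}\label{problem}
\min_{q\in\Q} f(q)
\end{equation}
for a smooth function $f$ on a Riemannian manifold $\Q$, such as a surface cut out of Euclidean space by independent constraints. A particle that moves on $\Q$ in the potential $f$ and loses energy to friction approaches the critical set. A numerical integrator turns this motion into an algorithm. Rates are usually easier to prove for the differential equation, so one would like a theorem that passes them to the algorithm, however they were obtained.

Fran\c ca, Barp, Girolami and Jordan \cite{FBGJ} proposed such a theorem, extending the Euclidean work \cite{FJV}. For a presymplectic integrator $\phi_h$ of order $r$, the exact flow $\varphi_t$, and a dissipation function $\eta$, their Theorem~5 and Corollary~6 assert that
\begin{equation}\label{old}
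H\circ\phi_h^\ell=H\circ\varphi_{t_\ell}+O(h^r),\qquad
f\circ\phi_h^\ell=f\circ\varphi_{t_\ell}+O(h^re^{-\eta(t_\ell)})
\end{equation}
for $t_\ell=h\ell=O(h^re^{c/h})$. The second estimate also requires the damping to dominate a Lipschitz constant of the method. The argument uses backward error analysis \cite{BG,HLW} in an extended phase space, and treats the momentum conjugate to time as exactly integrated. That step is not valid, and both estimates already fail for a damped oscillator (Sec.~\ref{sec:examples}). Backward error analysis controls the extended Hamiltonian rather than $H$, a distinction also made in \cite{Colombo}.

The other results that we know of use the structure of the objective. Local linear rates hold at nondegenerate minimizers \cite{Polyak} and under the Polyak--\L ojasiewicz inequality \cite{KW}. Modified energies describe weak dissipation \cite{MS}, and they give linear rates on larger regions for nondegenerate or strongly convex problems \cite{MJ,Orvieto}. At degenerate minimizers one assumes a Kurdyka--\L ojasiewicz inequality and derives an upper bound separately for the flow \cite{BBJ} and for the algorithm \cite{Ochs,JLL}. This does not compare the two true rates, and it says nothing about a general smooth function. Following each trajectory is not an option either, since that can require a step size exponentially small in the time horizon \cite{EC}.

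Our contributions are the following.
\begin{itemize}
\item For every smooth objective and every constant damping, we show that the worst-case rate of an isotropic integrator matches that of the flow for all time, from above and from below, up to replacing $t$ by $t^{1-\delta}$ (Theorem~\ref{thm:main}). In particular, convergence exponents are preserved exactly. Dissipative RATTLE is isotropic.
\item Near a nondegenerate minimizer, we prove the first estimate in \eqref{old} for all time under Nesterov's damping. For constant subcritical damping it holds for all time after an explicit correction of $H$ (Theorem~\ref{thm:ham}).
\item We give an objective on which Theorem~\ref{thm:main} yields the exponent $8/5$, whereas the \L ojasiewicz inequality yields at most $4/3$. On this objective there are presymplectic integrators of every order whose exponent is at most $4/3$ (Proposition~\ref{prop:example}).
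\end{itemize}

The proof of Theorem~\ref{thm:main} borrows several ideas: Yomdin's quantitative Sard theorem \cite{Yomdin,YC}, De Giorgi's improvement of flatness by compactness \cite{Giusti}, the projection formula on semialgebraic strata \cite{BDLS}, the use of an energy identity to pass to the limit in gradient flows \cite{SS}, and shadowing by contraction \cite{Pilyugin}. We combine them to show that every long orbit contains a nearly polynomial piece of almost the same duration, and that such a piece can be shadowed without hyperbolicity.

Sec.~\ref{sec:frame} describes the systems and integrators. Secs.~\ref{sec:rate} and \ref{sec:ham} state the two theorems, and Sec.~\ref{sec:examples} gives the examples. Complete proofs are in the Appendix.

\textit{Notation.} Smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change from line to line. Unless we say otherwise, they do not depend on the step size, the time or the orbit. We write $a\asymp b$ for $ca\le b\le Ca$, and $\Delta y_j=y_{j+1}-y_j$.

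\section{General Framework}\label{sec:frame}

\subsection{Dissipative systems and their rates}

Let $(\Q,g)$ be a smooth $d$-dimensional Riemannian manifold without boundary, and let
\begin{equation}
H=\tfrac12e^{-\eta(t)}g^{ij}(q)p_ip_j+e^{\eta(t)}f(q).
\end{equation}
Equality constraints are included by taking $\Q$ to be the constraint surface with its induced metric. In terms of $z=(q,u)$, where $u=e^{-\eta}g^{-1}p$ is the velocity, the equations of motion and the mechanical energy are
\begin{equation}\label{flow}
\dot q=u,\qquad \nabla_tu=-\dot\eta\,u-\grad f(q),\qquad E=e^{-\eta}H=\tfrac12|u|^2+f(q).
\end{equation}
Except in Sec.~\ref{sec:ham} and Appendix~\ref{app:ham}, we take $\eta=\gamma t$ with an arbitrary constant $\gamma>0$.

\begin{assumption}\label{ass}
The function $f$ is smooth and $\min f=0$. For some $E_0>0$, the set $\{f\le E_0\}$ is compact and its only critical points are global minimizers.
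\end{assumption}

Put $K=\{E\le E_0\}$. The \emph{rates} of the flow and of an integrator are
\begin{equation}
R(t)=\sup_{z\in K}E(\varphi_tz),\qquad R_h(t)=\sup_{z\in K,\ h\ell\ge t}E(\phi_h^\ell z).
\end{equation}
By LaSalle's principle and Dini's theorem, the condition on critical points is equivalent to $R(t)\to0$. Thus it only says that there is a rate to be matched. The set of minimizers can be an arbitrary nonempty compact set, $f$ may vanish on it to infinite order, and trajectories need not converge to a point.

\subsection{Presymplectic and isotropic integrators}

An \emph{integrator of order $r\ge1$} is a map $\phi_h(z)$, smooth in $(h,z)$ near $\{0\}\times K$, with $\phi_h=\varphi_h+O(h^{r+1})$. We call it \emph{presymplectic} if its steps preserve $dq^i\wedge dp_i$. The main example is the dissipative RATTLE method of \cite{FBGJ}. With unit mass, on a submanifold of a Euclidean space, it reads
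\begin{equation}\label{rattle}
\begin{aligned}
u_{1/2}&=\alpha\big(u-\tfrac h2\grad f(q)\big),\\
q^+&=q+h\beta(u_{1/2}+\mathsf n)\in\Q,\qquad \mathsf n\perp T_q\Q,\\
u^+&=\alpha\,\mathcal P_{q^+}(u_{1/2}+\mathsf n)-\tfrac h2\grad f(q^+).
\end{aligned}
\end{equation}
Here $\alpha=e^{-\gamma h/2}$, $\beta=\cosh(\gamma h/2)$, $\mathcal P_q$ is the orthogonal projection onto $T_q\Q$, and $\mathsf n$ is the small solution of the constraint equation.

Fix finitely many relatively compact charts covering $\{f\le E_0\}$, and write $z=(x,u)$ in a chart. Put
\begin{equation}
b=\grad f,\quad A=\operatorname{Hess}f,\quad w=(b,u),\quad
J(\lambda)=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\quad
B_0=\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}.
\end{equation}
The operator $A(x)$ is self-adjoint for $g(x)$, and the vector field of \eqref{flow} is $B_0w+O(|w|^2)$. Fix $\Lambda\ge1+\max_K\|A\|$. A \emph{symbol} is a bounded holomorphic $2\times2$ matrix function $B(\lambda)$ on $|\lambda|<2\Lambda$ that is real for real $\lambda$. We write $B(A)$ for the operator with blocks $B_{ij}(A)$.

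\begin{definition}\label{def:iso}
An integrator is \emph{isotropic} if there are symbols $B_h$, converging uniformly to $B_0$ as $h\to0$, such that near $K$
\begin{equation}\label{iso}
\phi_h(z)=z+hB_h(A)w+O(h|w|^2),\qquad
D\phi_h(z)=\Id+h(B_hJ)(A)+O(h|w|).
\end{equation}
\end{definition}

In words, where the force and velocity are small, the method treats each eigendirection of the Hessian by a rule that depends only on the eigenvalue.

\begin{proposition}\label{prop:iso}
The method \eqref{rattle} is isotropic. So are its variant with exact geodesic steps and the higher-order methods obtained by composing either of them.
\end{proposition}

This is proved in Appendix~\ref{app:maps}.

\section{Rate Matching for All Time}\label{sec:rate}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\gamma>0$, and let $\phi_h$ be an isotropic integrator. There is $h_0>0$ such that, for $0<h\le h_0$, the numerical orbits starting in $K$ exist for all time. Moreover, for every $\delta\in(0,1)$ there is $C_\delta$ such that
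\begin{equation}\label{main}
R_h(t)\le C_\delta\,R(t^{1-\delta})\qquad\text{and}\qquad R(t)\le C_\delta\,R_h(t^{1-\delta})
\end{equation}
for all $t\ge0$ and all $0<h\le h_0$.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose an orbit of one system has energy comparable to $\epsilon$ for a time $n$. We find a piece of duration $n^{1-\delta}$ that is very close to a polynomial curve. Along this curve the Hessian is nearly polynomial, so on a fixed fraction of the piece its eigenvalues essentially keep their signs and its eigenvectors hardly turn. There the linearized equations can be solved mode by mode, forward or backward in time. This produces an orbit of the other system with comparable energy and duration. The full proof occupies Appendices~\ref{app:tame}--\ref{app:main}.
\end{proof}

Note that $h_0$ depends neither on $\delta$ nor on a time horizon.

\begin{corollary}\label{cor}
For $0<h\le h_0$, the functions $-\log R(t)/\log t$ and $-\log R_h(t)/\log t$ have the same lower limit and the same upper limit as $t\to\infty$. If $f\circ\varphi_t=O(t^{-a})$ uniformly on $K$, with $a>0$, then $f\circ\phi_h^\ell=O(t_\ell^{-a'})$ for every $a'<a$, uniformly on $K$ and in $h$.
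\end{corollary}

\begin{proof}
The first claim follows from \eqref{main} by letting $\delta\to0$. Since $f$ is smooth and nonnegative, $|b|^2\le Cf$ on $K$. Also $|u(t)|\le e^{-\gamma t}|u(0)|+\int_0^te^{-\gamma(t-s)}|b(q(s))|\,ds$. Hence the hypothesis of the second claim gives $R(t)=O(t^{-a})$, and \eqref{main} applies.
\end{proof}

\section{Preserving the Hamiltonian for All Time}\label{sec:ham}

The presymplectic property gives finer information, orbit by orbit, near a nondegenerate minimizer $q_\star$ with $f(q_\star)=0$. Let $\omega_{\min}>0$ be the least eigenvalue of $A(q_\star)$, and take
\begin{equation}\label{eta}
\eta(t)=\gamma t+a\log(1+t),\qquad a\ge0,\quad 0\le\gamma<2\sqrt{\omega_{\min}},\quad\text{with $\gamma>0$ or $a>2$}.
\end{equation}
The case $\gamma=0$, $a=3$ is Nesterov's damping \cite{SBC}, up to a shift of time. In normal coordinates $x$ at $q_\star$, define
\begin{equation}
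\widehat H=H+\tfrac\gamma2x^ip_i .
\end{equation}
In particular, $\widehat H=H$ when $\gamma=0$.

The step of an integrator now depends on the current time $t$. We assume that, in the variables $(x,u)$, it is smooth in $(h,\sigma,x,u)$, where $\sigma=1/(1+t)\in[0,1]$. We also assume that it fixes the origin, and that its linearization there acts separately on the modes of a fixed orthonormal eigenbasis of $A(q_\star)$. Dissipative RATTLE has these properties. For general $\eta$, the two factors $\alpha$ in \eqref{rattle} become $\alpha_1=e^{\eta(t)-\eta(t+h/2)}$ and $\alpha_2=e^{\eta(t+h/2)-\eta(t+h)}$, and $\beta=(\alpha_1^{-1}+\alpha_2)/2$. These are smooth in $(h,\sigma)$.

\begin{theorem}\label{thm:ham}
For such a presymplectic integrator of order $r$, there are $h_0>0$ and a neighborhood $U$ of $(q_\star,0)$ such that
\begin{equation}
\widehat H\circ\phi_h^\ell=\widehat H\circ\varphi_{t_\ell}+O(h^r),\qquad
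E\circ\phi_h^\ell\asymp E\circ\varphi_{t_\ell}\asymp e^{-\eta(t_\ell)}E,
\end{equation}
uniformly on $U$, in $0<h\le h_0$, and in all $\ell\ge0$.
\end{theorem}

\begin{proof}[Proof sketch]
After rescaling by $e^{\eta/2}$, each linearized mode preserves area and has an adiabatic invariant. We correct these invariants until their drift stays summable when multiplied by the phase error $O(h^rt)$. See Appendix~\ref{app:ham}.
\end{proof}

\section{Examples}\label{sec:examples}

We first show that \eqref{old} fails in general. Take $f=q^2/2$ on $\R$, any $\gamma>2$, and $(q,u)=(1,0)$. Along the flow, $H$ and $e^{\gamma t}f$ are both comparable to $e^{2\varpi t}$, where $\varpi=(\gamma^2/4-1)^{1/2}$. The matrix of \eqref{rattle} has determinant $\alpha^2$ and trace $2\alpha\beta(1-h^2/2)$. Its eigenvalues are therefore $\alpha e^{\pm h\varpi_h}$, where
\[
\cosh(h\varpi_h)=\cosh(\gamma h/2)(1-h^2/2),\qquad
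\varpi_h^2=\varpi^2-\tfrac1{12}(\gamma^2+1)h^2+O(h^4).
\]
The numerical values of $H$ and $e^{\gamma t}f$ are $O(e^{2\varpi_ht})$. At $t\asymp h^{-3}$ they are negligible compared with the exact values, which tend to infinity as $h\to0$. Both estimates in \eqref{old} thus fail, however large $\gamma$ is.

Next, let $\Q$ be the flat cylinder with coordinates $x\in\R/2\pi\mathbb Z$ and $y\in\R$, and let
\begin{equation}\label{ex}
f=\tfrac14y^4-\tfrac23s^2y^3+\tfrac12s^4y^2+s^6y^2,\qquad s=\sin x .
\end{equation}

\begin{proposition}\label{prop:example}
The function \eqref{ex} satisfies Assumption~\ref{ass}. For every $\gamma>0$ and all small $h$:
\begin{enumerate}
\item[(i)] The flow and dissipative RATTLE have rates $O(t^{-8/5+\delta})$ for every $\delta>0$.
\item[(ii)] An inequality $|\grad f|\ge cf^\theta$ near the minimizers requires $\theta\ge7/8$. So the associated bound $t^{-1/(2\theta-1)}$ is at best $t^{-4/3}$.
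\item[(iii)] For every $r\ge1$ there is a presymplectic integrator of order $r$, with the same equilibria as the flow, such that $R_h(t)\ge c_{h,\delta}\,t^{-4/3-\delta}$ for every $\delta>0$ and $t\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The force is weakest near the curve $y=s^2$, but orbits cross this curve instead of following it. An arbitrarily small shear of the metric makes them follow it. See Appendix~\ref{app:example}.
\end{proof}

\section{Conclusion}

With constant damping, isotropic integrators reproduce the worst-case convergence exponent of the flow on every smooth problem, and the presymplectic property alone does not ensure this. Near nondegenerate minimizers, presymplectic integrators also track the Hamiltonian, suitably corrected, for all time. We have not determined whether $t^{1-\delta}$ in \eqref{main} can be replaced by $ct$. Theorem~\ref{thm:main} also leaves open vanishing damping, inequality constraints, and the dependence of the constants on $f$ and $d$.

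\appendix

\section{Semialgebraic Geometry and a Compactness Lemma}\label{app:tame}

A family of semialgebraic sets has \emph{bounded complexity} if the number of variables and the number and degrees of the defining polynomials are bounded. The coefficients are unrestricted. We use the following facts, in which all bounds depend only on the complexity.
\begin{enumerate}
\item[(S1)] First-order definitions and semialgebraic choice preserve bounded complexity. The number of connected components is bounded. A function of one variable is $C^1$ and monotone between boundedly many points. Finitely many semialgebraic functions are smooth on the pieces of a finite partition into embedded semialgebraic manifolds \cite{BCR}.
\item[(S2)] If $Z$ is a compact semialgebraic subset of a ball of radius $\varrho$, then two points of one component of $Z$ are joined in $Z$ by a path of length at most $C\varrho$ \cite[Ch.~4]{YC}.
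\item[(S3)] A Hausdorff limit of compact semialgebraic sets of bounded complexity is semialgebraic \cite{LS}.
\end{enumerate}

\begin{lemma}[Yomdin \cite{Yomdin}]\label{lem:sard}
For $\delta>0$ and $0<v\le1$, the values of $f$ on $\{f\le E_0,\ |b|\le v\}$ are covered by $C_\delta v^{-\delta}$ intervals of length $v$.
\end{lemma}

\begin{proof}
Take an integer $D\ge d/\delta$ and cover $\{f\le E_0\}$ by $Cv^{-d/D}$ coordinate balls of radius $cv^{1/D}$. On each ball, the Taylor polynomial $\hat f$ of degree $D$ is within $Cv$ of $f$ in $C^1$. The set $\{|\nabla\hat f|\le Cv\}$ in the ball has boundedly many components. By (S2), $\hat f$ oscillates by at most $Cv$ on each of them.
\end{proof}

The next lemma places no bound on the coefficients of the polynomials.

\begin{lemma}\label{lem:compact}
Let $F_n(s,\xi)$ be polynomials of bounded degree on $\R\times\R^d$. Let $\xi_n$ be bounded in $H^1([0,1];\R^d)$, and suppose that
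\[
\xi_n'+\nabla_\xi F_n(s,\xi_n)\to0\quad\text{in }L^2 .
\]
Then, on some interval of positive length, a subsequence converges strongly in $H^1$ to a smooth curve.
\end{lemma}

\begin{proof}
We pass to subsequences without comment. We may assume that $\xi_n\to\xi$ uniformly and weakly in $H^1$. Let $\mathbb B$ be a closed ball containing all the curves, and put $y_n(s)=(s,\xi_n(s))$ and $y(s)=(s,\xi(s))$.

\emph{Step 1: normalizing the potentials.}
The functions $\mathsf g_n=\nabla_\xi F_n(y_n)$ are bounded in $L^2$. So there is $L$ such that $|\mathsf g_n|\le L$ on a set of measure at least $1/2$. By (S1) and (S2), the values of $F_n(s,\cdot)$ on $\{\xi\in\mathbb B:|\nabla_\xi F_n(s,\xi)|\le L\}$ form at most $m$ intervals of length at most $C$, with $m$ and $C$ independent of $n$ and $s$. Let $c_{n,i}(s)$ be the left endpoint of the $i$th interval, or $0$ if there is none. For some $i=i(n)$, the function $G_n(s,\xi)=F_n(s,\xi)-c_{n,i}(s)$ satisfies $|G_n(y_n)|\le C$ on a set $\Sigma_n$ of measure at least $1/(2m)$. The $G_n$ have bounded complexity.

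Away from the boundedly many points where $c_{n,i}$ is not $C^1$, define
\[
\beta_n(s)=\max_{\xi\in\mathbb B}\frac{|\partial_sG_n|}{1+G_n^2+|\nabla_\xi G_n|}.
\]
Choose a semialgebraic maximizer $\zeta(s)$ and put $\psi(s)=G_n(s,\zeta(s))$. The chain rule gives $\beta_n\le|(\arctan\psi)'|+|\zeta'|$ off a finite set. The function $\arctan\psi$ and the coordinates of $\zeta$ are bounded and have boundedly many monotone pieces. Hence $\int\beta_n\le C$.

For a large fixed $L'$, the set $\{\beta_n>L'\}$ therefore consists of boundedly many intervals of total length at most $1/(4m)$. Consequently there are $s_n\in\Sigma_n$ at distance at least $c$ from this set, from the exceptional points, and from $\{0,1\}$. For $|s-s_n|<c$, the function $a_n=G_n(y_n)$ satisfies
\[
|a_n'|\le L'a_n^2+\big(L'+L'|\mathsf g_n|+|\mathsf g_n||\xi_n'|\big).
\]
The bracket is bounded in $L^1$, so $|a_n(s)|\le C_1+L'\big|\int_{s_n}^sa_n^2\big|$ for a constant $C_1$. By continuity, $|a_n|\le2C_1$ as long as also $|s-s_n|<1/(4L'C_1)$.

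We may assume that $s_n$ converges. This gives a fixed compact interval $\mathcal I$ such that $G_n$ is $C^1$ near $\mathcal I\times\mathbb B$, the $a_n$ are bounded in $BV(\mathcal I)$, and the covectors $P_n=dG_n(y_n)\in\R^{1+d}$ are bounded in $L^2(\mathcal I)$. By Helly's theorem, $a_n\to a$ pointwise with $a\in BV$. Also $P_n\rightharpoonup\bar P=(\bar P_0,-\xi')$ in $L^2$.

\emph{Step 2: the limit of the jets.}
Let $\Gamma_n=\{(y,G_n(y),dG_n(y)):y\in\mathcal I\times\mathbb B\}$. Map the ambient space onto its open unit ball by a semialgebraic homeomorphism, take a Hausdorff limit, and pull it back. By (S3) we obtain a closed semialgebraic set $\Gamma$. Each point of $\Gamma$ is a limit of points of $\Gamma_n$, and each cluster point of a sequence of points of $\Gamma_n$ lies in $\Gamma$.

We claim that every $C^1$ arc $(y,a,P)$ in $\Gamma$ satisfies
\begin{equation}\label{legendre}
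a'=P\cdot y' .
\end{equation}
Fix a point $(y_*,a_*,P_*)$ of the arc and put $\mathsf l=a-P_*\cdot y$. Along paths in $\Gamma_n$ we have $d\mathsf l=(P-P_*)\cdot dy$. By (S1) and (S2), on the part of $\Gamma_n$ within $2\varrho$ of the fixed point, $\mathsf l$ takes its values in boundedly many intervals of length $C\varrho^2$. The same then holds on the part of $\Gamma$ within $\varrho$ of that point. If $\mathsf l$ had nonzero derivative there along the arc, its values would have measure at least $c\varrho$ for small $\varrho$. This is impossible, which proves \eqref{legendre}.

Let $\mathcal F$ be the projection of $\Gamma$ to the variables $(y,a)$. Its fibers over $y$ are finite. Otherwise a fiber contains an interval, and semialgebraic choice gives an arc in $\Gamma$ with $y'=0$ and $a'=1$. We can therefore partition $\mathcal I\times\mathbb B$ into finitely many embedded semialgebraic manifolds $W$, over each of which $\mathcal F$ consists of finitely many disjoint graphs of smooth functions $\psi_i$. We can also arrange that
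\begin{equation}\label{projection}
P|_{T_yW}=d\psi_i(y)\qquad\text{whenever }y\in W\text{ and }(y,\psi_i(y),P)\in\Gamma .
\end{equation}
Indeed, the set of $y\in W$ where this fails is semialgebraic. If it had interior in $W$, we could choose a violating $P(y)$ that is $C^1$ on an open subset, contradicting \eqref{legendre}. Its closure in $W$ thus has smaller dimension. We remove that closure from $W$, partition it, and repeat. The process ends by induction on dimension.

\emph{Step 3: strong convergence.}
The sets $\{s:y(s)\in W\}$ are locally closed, finite in number, and cover $\mathcal I$. One of them is dense in an interval and hence contains an interval. We restrict to that interval.

By Fatou's lemma, $P_n(s)$ has a cluster point for almost every $s$. So $(y(s),a(s))\in\mathcal F$ almost everywhere. The graphs of the $\psi_i$ are disjoint, so near a continuity point of $a$ only one of them can occur. On a smaller interval we thus have $a=\psi(y)$ almost everywhere, for one $\psi=\psi_i$.

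For almost every $s$, \eqref{projection} shows that every cluster point of $P_n(s)$ restricts to $d\psi$ on $T_{y(s)}W$. Since $P_n$ is bounded in $L^2$, its restriction to $T_yW$ converges to $d\psi$ in measure, and hence weakly. Thus $\bar P|_{T_yW}=d\psi$ almost everywhere.

Choose $s_1<s_2$ at which $a=\psi(y)$. Since $y'\in T_yW$ almost everywhere,
\[
\int_{s_1}^{s_2}P_n\cdot y_n'=a_n(s_2)-a_n(s_1)\ \longrightarrow\ \psi(y(s_2))-\psi(y(s_1))=\int_{s_1}^{s_2}\big(\bar P_0-|\xi'|^2\big).
\]
The left side equals $\int\bar P_0-\int|\xi_n'|^2+o(1)$. So the norms of $\xi_n'$ converge to that of $\xi'$, and $\xi_n\to\xi$ strongly in $H^1(s_1,s_2)$.

\emph{Step 4: smoothness.}
At a point of differentiability in $(s_1,s_2)$ we have $(1,\xi')\in T_yW$, so $ds\ne0$ on $W$ nearby. There the conditions
\[
(1,X)\in T_yW,\qquad X\cdot\zeta=-d\psi(0,\zeta)\quad\text{for all }(0,\zeta)\in T_yW
\]
determine a unique vector $X(y)$, which is smooth in $y\in W$. By Step 3, $\xi'=X(y)$ almost everywhere. Hence $\xi$ is smooth on a subinterval.
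\end{proof}

\section{Reduction to Descent Maps}\label{app:maps}

Near $K$ we have $|w|^2\le CE$ and $|dE|\le C|w|$. In particular, $\sqrt E$ is Lipschitz. By Cauchy's formula, $x\mapsto B(A(x))$ is bounded and Lipschitz, uniformly over any bounded family of symbols.

\subsection{Compositions and proof of Proposition~\ref{prop:iso}}

Suppose that maps $\psi_1,\dots,\psi_m$ satisfy \eqref{iso} with steps $c_j$, uniformly bounded symbols $B^{(j)}$, and common constants. Let $\tau=\sum|c_j|$ be small. We claim that $\psi_m\circ\dots\circ\psi_1$ satisfies \eqref{iso}, with errors $O(\tau|w|^2)$ and $O(\tau|w|)$, and with $hB_h$ replaced by
\begin{equation}\label{compose}
B=\sum_jc_jB^{(j)}(\Id+c_{j-1}JB^{(j-1)})\cdots(\Id+c_1JB^{(1)})=\sum_jc_jB^{(j)}+O(\tau^2).
\end{equation}
Indeed, $Dw=J(A)+O(|w|)$, so $w\circ\psi_j=(\Id+c_jJB^{(j)})(A)w+O(|c_j||w|^2)$. By Gronwall's inequality, along the composition $|w|$ grows by a bounded factor and $A$ changes by $O(|w|)$. We may therefore freeze $A$ at the initial point, and summing the increments gives the first formula. The chain rule gives the second, because the ordered product of the matrices $\Id+c_jB^{(j)}J$ equals $\Id+BJ$.

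The method \eqref{rattle} is a composition of kicks $u\mapsto u-cb$, scalings $u\mapsto e^{-c}u$, and a drift $\mathsf D_c$ with $c=h\beta$. Kicks and scalings plainly satisfy \eqref{iso}. By the implicit function theorem, $\mathsf D_1$ is smooth near $u=0$, and $\mathsf D_1(x,u)=(x+u,u)+O(|u|^2)$. The map $\mathsf D_c$ is its conjugate by $u\mapsto cu$. Hence $\mathsf D_c(x,u)=(x+cu,u)+O(|c||u|^2)$, and the remainder has derivative $O(|c||u|)$. The same holds for the geodesic flow. For all the methods in Proposition~\ref{prop:iso}, formula \eqref{compose} now gives $hB_h=hB_0+O(h^2)$. \qed

\subsection{Descent maps}

\begin{definition}\label{def:descent}
A family of maps $\Psi$ on $\{E\le E_1\}$ is a family of \emph{descent maps} if the following hold with constants common to the family.
\begin{enumerate}
\item[(D1)] There is a symbol $B$ with $\|B\|,\|B^{-1}\|\le C$ such that, with $S=\Id+BJ$,
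\[
\Psi(z)=z+B(A)w+O(|w|^2),\qquad D\Psi(z)=S(A)+O(|w|).
\]
\item[(D2)] For some $\lambda_0\in(0,\Lambda/2)$ and all $\lambda\in[-2\lambda_0,2\lambda_0]$, the eigenvalues $\zeta_1,\zeta_2$ of $S(\lambda)$ are real and satisfy $0<\zeta_2\le\min(1,\zeta_1)-c$. For $\lambda\in[\lambda_0,\Lambda]$, the spectral radius of $S(\lambda)$ is at most $1-c$. On $\{E\le E_1\}$ we have $A\ge-\lambda_0/2$ and $|w|\le1$.
\item[(D3)] We have $B(0)(1,\nu)^T=(-\mu,0)^T$ with $|\nu|\le C$ and $c\le\mu\le C$.
\item[(D4)] The image of $\Psi$ lies in $K$, and there is a function $V$ on $K$ with $E/2\le V\le2E$, $|V-f|\le C|w|^2$, and $V\circ\Psi\le V-c|w|^2$.
\end{enumerate}
\end{definition}

Let $\chi_t$ be the flow of $\dot q=-b$, $\nabla_tu=-u$. This is the gradient flow with a passive velocity attached. We need it only for Proposition~\ref{prop:example}.

\begin{lemma}\label{lem:family}
There are $\tau,E_1>0$ and $h_0\in(0,\tau]$ such that $\varphi_\tau$, $\chi_\tau$, and the maps $\phi_h^{\lceil\tau/h\rceil}$ with $0<h\le h_0$ form a family of descent maps.
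\end{lemma}

\begin{proof}
In a chart, $\varphi_\tau$ is the $C^1$ limit of compositions of Euler steps, which satisfy \eqref{iso}. By \eqref{compose}, $\varphi_\tau$ has the symbol $B_0\int_0^\tau e^{tJB_0}dt=\tau B_0+O(\tau^2)$. This gives (D1) for a small fixed $\tau$.

The eigenvalues of $S=e^{\tau B_0J}$ are $e^{\tau\varkappa}$, where $\varkappa^2+\gamma\varkappa+\lambda=0$. Also $A\ge0$ at minimizers. So (D2) holds if first $\lambda_0$ and then $E_1$ are small. Since $J(0)B_0(1,-1/\gamma)^T=0$, (D3) holds with $\nu=-1/\gamma$ and $\mu=\tau/\gamma$.

For (D4), take $V=E+\varsigma\langle b,u\rangle$ with $\varsigma>0$ small. Along the flow,
\[
\dot V=-\gamma|u|^2+\varsigma\big(\langle Au,u\rangle-|b|^2-\gamma\langle b,u\rangle\big)\le-c|w|^2 .
\]
As $|\dot w|\le C|w|$, integration gives (D4). The same argument applies to $\chi_\tau$, with $B_0$ replaced by $-\Id$, $S=\diag(e^{-\tau\lambda},e^{-\tau})$, $\nu=0$, $\mu=\tau$, and $V=E$.

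By \eqref{compose}, the maps $\Psi=\phi_h^{\lceil\tau/h\rceil}$ have the expansions in (D1) with uniform errors, and their symbols converge uniformly to that of $\varphi_\tau$ as $h\to0$. The conditions on the symbol in (D1)--(D3) are open. For (D3), note that $B_{22}(0)=\zeta_2(0)-1\ne0$. Finally, $|\Psi-\varphi_\tau|\le(o(1)+C|w|)|w|$ and $|dV|\le C|w|$. Hence (D4) persists when $E_1$ and $h_0$ are small.
\end{proof}

From now on, $\Psi$ and $\Psi'$ belong to this family, and all constants are uniform over it. By (D4), an orbit starting in $\{E\le E_1/8\}$ stays in $\{E\le E_1/2\}$. All orbits below lie in the latter set. Coordinate computations concern pieces of small diameter, which we place in one chart at a fixed distance from its boundary.

We record three consequences of the definition. First, along an orbit $z_j$,
\begin{equation}\label{wrec}
w_{j+1}=N(A_j)w_j+O(|w_j|^2),\qquad N=\Id+JB=B^{-1}SB .
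\end{equation}
Second, if $|\zeta|=1$ and $\zeta_1>0$, then $|\zeta-1|\le2|\zeta-\zeta_1|$. So (D2) gives
\begin{equation}\label{resolvent}
\|(\zeta-1)(\zeta-N(A))^{-1}\|\le C\qquad(|\zeta|=1,\ \zeta\ne1).
\end{equation}
Third, put $\rho_j=|\Delta w_j|+|w_j|^2$. Multiplying $\Delta w_j=(JB)(A_j)w_j+O(|w_j|^2)$ by $B(A_j)^{-1}\diag(\Id,A_j)$ shows that $|A_jb_j|+|A_ju_j|\le C\rho_j$. Hence $\Delta z_j=B(0)w_j+O(\rho_j)$. In the second row, $|\Delta u_j|\le\rho_j$ and $|B_{22}(0)|\ge c$. Together with (D3), this gives
\begin{equation}\label{slow}
u_j=\nu b_j+O(\rho_j),\qquad \Delta x_j=-\mu b_j+O(\rho_j).
\end{equation}
Let $x(t)$ be the piecewise linear interpolation of the $x_j$. For $j<t<j+1$, it follows that
\begin{equation}\label{interp}
|b(x(t))-b_j|+|\dot x(t)+\mu b(x(t))|+|(Ab)(x(t))|\le C\rho_j .
\end{equation}

\section{Flatness and Shadowing}

For an interval $I$ of $T$ consecutive integers, put $\|y\|_I^2=T^{-1}\sum_{j\in I}|y_j|^2$. Terms that involve indices outside $I$ are omitted. Fix an integer $k\ge1$. The \emph{excess} of an orbit on $I$ is
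\[
\Ex(I)=\min_P\|w-P\|_I ,
\]
where $P$ runs over $\R^{2d}$-valued polynomials in $j$ of degree at most $k$. Suppose $\|w\|_I\le v$ and $T$ is large. By equivalence of norms on polynomials, the minimizer $P=(P^b,P^u)$ satisfies
\begin{equation}\label{markov}
|P|\le Cv,\qquad|P'|\le Cv/T\qquad\text{on the convex hull of }I .
\end{equation}

\begin{lemma}[Improvement of flatness]\label{lem:flat}
Given $k$ and $\delta>0$, there is $M\ge2$ with the following property. Suppose an orbit on $I$ satisfies
\[
T=|I|\ge M,\qquad\|w\|_I\le v\le T^{-1-\delta},\qquad\Ex(I)>Mv/T .
\]
Then there is an interval $I'\subset I$ with $1/M\le|I'|/T\le1/2$ and $\Ex(I')\le(|I'|/T)^k\Ex(I)$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $M\to\infty$. We suppress its index, take $I=\{0,\dots,T-1\}$, and write $\Ex=\Ex(I)$ and $y=w-P$. Then $T\to\infty$ and $v^2\le v/T=o(\Ex)$. Moreover, $\max|y_j|\le\sqrt T\,v\to0$, and the orbit has length $O(Tv)=o(1)$. With \eqref{markov}, this gives
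\begin{equation}\label{small}
\big\||w|^2\big\|_I=o(\Ex),\qquad\max|\Delta P|=o(\Ex),\qquad\|\Delta w\|_I\le C\Ex .
\end{equation}

\emph{Step 1: inertia is negligible.}
Taking differences in \eqref{wrec} gives $\Delta w_{j+1}=N(A_j)\Delta w_j+O(|w_j|^2)$. Since $A_j=A_0+o(1)$, we obtain from \eqref{small}
\[
\|\Delta y_{j+1}-N(A_0)\Delta y_j\|_I=o(\Ex).
\]
Take a smooth cutoff $\theta$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$, and put $Y_j=\theta(j/T)y_j$. The same estimate holds for $Y$, because the cutoff contributes $O(\Ex/T)$. Parseval's identity and \eqref{resolvent} give $\|\Delta^2Y\|_I=o(\Ex)$. Summation by parts then gives $\|\Delta Y\|_I^2\le\|Y\|_I\|\Delta^2Y\|_I=o(\Ex^2)$. Therefore
\begin{equation}\label{rho}
\rho_{\lfloor Ts\rfloor}/\Ex\to0\quad\text{in }L^2(1/3,2/3).
\end{equation}

\emph{Step 2: rescaling.}
Let $\pi$ be the polynomial curve with $\dot\pi=-\mu P^b$ and $\pi(T/3)=x(T/3)$. For $s\in[1/3,2/3]$, define
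\[
\xi(s)=\frac{x(Ts)-\pi(Ts)}{T\Ex}.
\]
By \eqref{slow}, \eqref{markov} and \eqref{rho},
\begin{equation}\label{xiprime}
\xi'(s)=-\mu\,y^b_{\lfloor Ts\rfloor}/\Ex+o(1)\quad\text{in }L^2 .
\end{equation}
So $\xi$ is bounded in $H^1$.

By \eqref{interp}, $g(x)\dot x+\mu\nabla f(x)=o(\Ex)$ in $L^2(ds)$, where $\nabla f$ is the vector of partial derivatives. We may assume that $x_0$ and $\mu$ converge, so that $g(x)$ tends uniformly to a constant positive matrix $g_\infty$. We have $|(g(x)-g(\pi))\dot\pi|\le CT\Ex v=o(\Ex)$.

Let $\hat f$ and $\hat g$ be the Taylor polynomials of $f$ and $g$ at $x_0$ of degree $D+1$, where $\delta D\ge2$. Replacing $\nabla f$ and $g$ by $\nabla\hat f$ and $\hat g$ costs $O((Tv)^{D+1})=O(v/T)=o(\Ex)$. Therefore $g_\infty\xi'+\nabla_\xi F(s,\xi)\to0$ in $L^2$, where
\[
F(s,\xi)=\frac{\mu}{T\Ex^2}\,\hat f\big(\pi(Ts)+T\Ex\,\xi\big)+\frac1\Ex\,\xi\cdot\hat g(\pi(Ts))\,\dot\pi(Ts).
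\]
These are polynomials of bounded degree. Lemma~\ref{lem:compact} applies in the variable $g_\infty^{1/2}\xi$.

\emph{Step 3: the contradiction.}
By that lemma and \eqref{xiprime}, along a subsequence $y^b_{\lfloor Ts\rfloor}/\Ex$ converges in $L^2$ on some interval to a smooth function. On a subinterval of small length $\vartheta$, this function is within $C\vartheta^{k+1}$ of a Taylor polynomial $\tilde P$ of degree $k$, with $C$ independent of $\vartheta$.

Let $I'$ be the corresponding interval of integers, so that $|I'|/T\to\vartheta$. Approximate $b_j$ by $P^b(j)+\Ex\tilde P(j/T)$, and $u_j$ by $\nu$ times this polynomial. By \eqref{slow} and \eqref{rho}, $\limsup\Ex(I')/\Ex\le C\vartheta^{k+1}$. For small fixed $\vartheta$ this is less than $\vartheta^k$, which contradicts the choice of the sequence.
\end{proof}

\begin{lemma}[Shadowing near a polynomial curve]\label{lem:shadow}
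Given $k$ and $\delta>0$, there are $c,C>0$ with the following property. Let $T\ge C$ and $0<v\le T^{-1-\delta}$. Let $\tilde z_0,\dots,\tilde z_T$ lie in $\{E\le E_1/2\}$ and satisfy
\[
|w(\tilde z_j)|\le v,\qquad|\tilde x_j-\pi(j)|\le v,\qquad\sum_j|\Psi(\tilde z_j)-\tilde z_{j+1}|\le v,
\]
where $\pi$ is a polynomial of degree at most $k+1$ with $|\dot\pi|\le v$ on $[0,T]$. Then some orbit of $\Psi$ stays within $Cv$ of $\tilde z_j$ for at least $cT$ consecutive indices.
\end{lemma}

\begin{proof}
Replace the symmetric matrix $g^{1/2}Ag^{-1/2}$ by its Taylor polynomial at $\pi(0)$ of degree $D\ge1/\delta$, and evaluate it at $\pi(t)$. We obtain a symmetric polynomial matrix $\hat A(t)$ of bounded degree, with an error $O((Tv)^{D+1})=O(v)$.

By (S1), $\hat A=\mathsf O\diag(\lambda_i)\mathsf O^T$, where the orthogonal matrix $\mathsf O(t)$ and the eigenvalues $\lambda_i(t)$ are semialgebraic of bounded complexity. For large $T$, the eigenvalues lie in $[-\lambda_0,\Lambda]$. Fix a small $\kappa\in(0,\lambda_0]$. By piecewise monotonicity, there is an interval of length $c_\kappa T$ on which $\mathsf O$ and the $\lambda_i$ have total variation at most $\kappa$, and each $\lambda_i$ is everywhere positive, everywhere negative, or identically zero. We work on this interval. There are two cases for each $i$.

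If $\lambda_i\ge\lambda_0$ throughout, then (D2) gives a fixed $m$ with $\|S(\lambda_i)^m\|\le1/4$. For small $\kappa$, any product of $m$ consecutive matrices $S(\lambda_i(j))$ has norm at most $1/2$. So all forward products are bounded.

Otherwise $|\lambda_i|\le2\lambda_0$ throughout. We diagonalize $S(\lambda_i)$ by a matrix that is bounded, has bounded inverse, and is Lipschitz in $\lambda_i$. The eigenvalue $\zeta_2$ lies in $(0,1)$. Since $\det(S-\Id)=\lambda\det B$, the eigenvalue $\zeta_1$ equals $1$ exactly when $\lambda=0$. Hence either $\zeta_1\le1$ throughout, or $\zeta_1\ge1$ throughout.

Combine $g^{1/2}(\pi(j))$, $\mathsf O(j)$ and these diagonalizing matrices into changes of variables $G_j$. They are bounded, have bounded inverses, and have total variation at most $C(\kappa+Tv)$. By (D1),
\[
G_j\,D\Psi(z)\,G_j^{-1}=L_j+O(v+|z-\tilde z_j|),
\]
where $L_j$ is block diagonal with the blocks just described.

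Solve $y_{j+1}=L_jy_j+r_j$ backward from zero in the scalar blocks with $\zeta_1\ge1$, and forward from zero in all the others. This defines a linear solution operator with $\max|y_j|\le C\sum|r_j|$, where $C$ is independent of $\kappa$ and $T$.

In the variables $y_j=G_j(z_j-\tilde z_j)$, the equation $z_{j+1}=\Psi(z_j)$ reads
\[
y_{j+1}=L_jy_j+\mathcal N_j(y_j)+r_j,\qquad\mathcal N_j(0)=0,\qquad\sum|r_j|\le Cv .
\]
On $|y_j|\le C_1v$, with $C_1\ge1$, the Lipschitz constants of the $\mathcal N_j$ have sum at most $C(\kappa+C_1Tv)$. Choose $C_1$ large, $\kappa$ small, and then $T$ large. Applying the solution operator to $\mathcal N(y)+r$ gives a contraction of the ball $\max|y_j|\le C_1v$ into itself. Its fixed point is the required orbit.
\end{proof}

\section{Comparison of Rates}\label{app:main}

\begin{proposition}\label{prop:plateau}
For every small $\delta>0$ there is $n_0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le E_1/64$. If an orbit of $\Psi$ has $\epsilon\le V\le2\epsilon$ at $n$ consecutive indices, then some orbit of $\Psi'$ has $\epsilon/4\le E\le8\epsilon$ during at least $n^{1-5\delta}$ consecutive steps.
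\end{proposition}

\begin{proof}
\emph{Step 1: a slow piece.}
By Lemma~\ref{lem:sard} and (D4), the values $V(z_j)$ with $|w_j|\le v$ lie in $Cv^{-\delta}$ intervals of length $Cv$. Those with $|w_j|>v/2$ are separated from each other by at least $cv^2$. So at most $Cv^{-1-\delta}$ indices have $v/2<|w_j|\le v$. Summing over dyadic ranges, at most $Cv^{-1-\delta}$ indices have $|w_j|>v$.

For $v=n^{\delta-1}$ this number is $o(n)$. Hence one of the intervals contains $V(z_j)$ for at least $cn^{1-\delta}$ of the $n$ given indices. Since $V$ decreases, the indices for which this happens are consecutive. Omitting the last of them, (D4) gives $\sum|w_j|^2\le C\min(n^{\delta-1},\epsilon)$ over these indices. Splitting them into blocks, we find an interval $I_0$ of length $T_0=\lfloor n^{1-3\delta}\rfloor$ with
\[
\|w\|_{I_0}\le v_0:=C\min\big(n^{\delta-1},\sqrt{\epsilon\,n^{\delta-1}}\big)\le T_0^{-1-\delta}.
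\]
This piece has length $O(T_0^{-\delta})$ in phase space, so it lies in one chart.

\emph{Step 2: a nearly polynomial piece.}
Fix $k\ge1/\delta$. We construct nested intervals $I_i$ of lengths $T_i$, and put $v_i=(T_0/T_i)^{1/2}v_0$. Then $\|w\|_{I_i}\le v_i\le T_i^{-1-\delta}$ automatically. We stop if $\Ex(I_i)\le Mv_i/T_i$. Otherwise we obtain $I_{i+1}$ from Lemma~\ref{lem:flat}. As long as we have not stopped,
\[
v_0/n<\Ex(I_i)\le(T_i/T_0)^kv_0 ,
\]
so $T_i\ge n^{-\delta}T_0\ge M$ and the lemma does apply. The lengths at least halve, so the process stops. Writing $I,T,v$ for the final data, we have
\begin{equation}\label{final}
T\ge cn^{1-4\delta},\qquad v\le T^{-1-\delta},\qquad v\le C\sqrt\epsilon\,n^{\delta-1/2},\qquad\Ex(I)\le Cv/T .
\end{equation}
Shift $I$ to start at $0$. From \eqref{markov} and \eqref{final} we get $\max_I|w_j|\le Cv$ and $\sum_I\rho_j\le Cv$. Let $\dot\pi=-\mu P^b$ and $\pi(0)=x_0$. Summing \eqref{slow} gives $|x(t)-\pi(t)|\le Cv$, and we also have $|\dot\pi|\le Cv$.

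\emph{Step 3: changing the clock.}
Let $\mu',\nu'$ be the constants in (D3) for $\Psi'$. For $0\le j\mu'/\mu\le T-2$, put
\[
\tilde x_j=x(j\mu'/\mu),\qquad\tilde z_j=(\tilde x_j,\nu'b(\tilde x_j)).
\]
By (D1) and (D3), with $A$ and $b$ evaluated at $\tilde x_j$,
\[
\Psi'(\tilde z_j)-\tilde z_j=(-\mu'b,0)+O(|Ab|+|b|^2).
\]
Let $\tilde\rho_j$ be the sum of the $\rho_i$ for which $[i,i+1]$ meets $[j\mu'/\mu,(j+1)\mu'/\mu]$. By \eqref{interp}, the error above is $O(\tilde\rho_j)$, and also $\tilde z_{j+1}-\tilde z_j=(-\mu'b,0)+O(\tilde\rho_j)$. Each $\rho_i$ occurs boundedly often, so $\sum_j|\Psi'(\tilde z_j)-\tilde z_{j+1}|\le Cv$.

Each $\tilde z_j$ is within $Cv$ of a point of the original orbit, where $\epsilon/2\le E\le4\epsilon$. Since $\sqrt E$ is Lipschitz and $v/\sqrt\epsilon\to0$ by \eqref{final}, every point within $Cv$ of $\tilde z_j$ has $\epsilon/4\le E\le8\epsilon$ when $n$ is large. Lemma~\ref{lem:shadow}, with $Cv$ in place of $v$ and $\delta/2$ in place of $\delta$, gives an orbit of $\Psi'$ consisting of such points, with at least $cT\ge n^{1-5\delta}$ steps.
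\end{proof}

Define $\Rt_\Psi(n)=\sup\{E(\Psi^jz):E(z)\le E_1/8,\ j\ge n\}$. Consider the Polyak--\L ojasiewicz inequality
\begin{equation}\label{PL}
|b|^2\ge cf\quad\text{on }\{f\le E_1\}.
\end{equation}

\begin{proposition}\label{prop:compare}
Suppose \eqref{PL} holds for no $c>0$. Then for every $\delta\in(0,1)$ we have $\Rt_\Psi(n)\le C\,\Rt_{\Psi'}(n^{1-\delta})$ for all large $n$, uniformly in $\Psi$ and $\Psi'$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{gap}
\Rt_{\Psi'}(n)\ge cn^{-12}\quad\text{for large }n .
\end{equation}
By compactness there is a minimizer such that \eqref{PL} fails in each of its neighborhoods. The splitting lemma \cite{GM} gives smooth coordinates there in which $f=|x'|^2+f_0(x'')$, with $0\le f_0\le C|x''|^3$. The function $f_0$ does not vanish identically near $0$, since otherwise \eqref{PL} would hold locally.

For each small $\epsilon$, take a point of $\{f_0=\epsilon\}$ nearest to the origin. Its distance $\varrho$ is at least $c\epsilon^{1/3}$, the gradient of $f_0$ is radial there, and $0\le f_0\le\epsilon$ on the ball of radius $\varrho$. Let $\psi$ be the restriction of $f_0$ to the ray through this point. With $s\asymp\epsilon^{1/3}$ and $2s\le\varrho$,
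\[
\psi'(\varrho)=\frac{3\psi(\varrho)-4\psi(\varrho-s)+\psi(\varrho-2s)}{2s}+O(s^2)=O(\epsilon^{2/3}).
\]
So there is $q$ with $f(q)=\epsilon$ and $|b(q)|\le C\epsilon^{2/3}$. Apply Lemma~\ref{lem:shadow} to the constant sequence $(q,0)$, with $T=\lfloor\epsilon^{-1/12}\rfloor$ and $v=C\epsilon^{7/12}=o(\sqrt\epsilon)$. We get an orbit with $E\asymp\epsilon$ for $c\epsilon^{-1/12}$ steps. This proves \eqref{gap}.

Now take an orbit of $\Psi$ with $E(z_0)\le E_1/8$, and put $\epsilon=V(z_n)$ for a large integer $n$. All later energies are at most $2\epsilon$. If $\epsilon\le n^{-12}$, then \eqref{gap} gives the required bound.

Suppose $\epsilon>n^{-12}$. Only boundedly many indices have $V>E_1/64$, since there $|w|\ge c$ by Assumption~\ref{ass}. The other indices up to $n$ fall into $O(\log n)$ bands $2^i\epsilon\le V\le2^{i+1}\epsilon$, with $i\ge0$ and $2^i\epsilon\le E_1/64$. One band contains $cn/\log n$ consecutive indices. Proposition~\ref{prop:plateau}, with a sufficiently small parameter, gives $\Rt_{\Psi'}(n^{1-\delta})\ge\epsilon/4$.
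\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose $t_1$ with $R(t_1)\le E_1/16$. The integrator converges on bounded time intervals. So, after decreasing $h_0$, every numerical orbit from $K$ is defined up to step $\lceil t_1/h\rceil$ and then has $E\le E_1/8$. From there Lemma~\ref{lem:family} applies, and the orbit exists forever.

By \eqref{iso}, $|E\circ\phi_h-E|\le ChE$. Thus $E$ changes by a bounded factor within a block of $\lceil\tau/h\rceil$ steps, and $R_h(t)\ge ce^{-Ct}$. With $\Psi=\phi_h^{\lceil\tau/h\rceil}$, we obtain for large $t$, uniformly in $h$,
\begin{equation}\label{sample}
\Rt_\Psi(t/\tau)\le R_h(t)\le C\,\Rt_\Psi\big(t/(4\tau)\big).
\end{equation}
The same statements hold for $R$ and $\varphi_\tau$.

If \eqref{PL} fails, then \eqref{main} follows for large $t$ from \eqref{sample} and Proposition~\ref{prop:compare}, applied in both directions with $\delta/2$. If \eqref{PL} holds, then (D4) gives $V\circ\Psi\le(1-c)V$. Both rates then lie between $ce^{-Ct}$ and $Ce^{-ct}$, which again gives \eqref{main}. On bounded time intervals, both rates are bounded above and below by positive constants.
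\end{proof}

\section{Proof of Theorem~\ref{thm:ham}}\label{app:ham}

The argument is a discrete form of the classical construction of adiabatic invariants; see, e.g., \cite[Ch.~XIV]{HLW}.

\begin{proof}
Put $y=e^{\eta/2}(x,u)$. One step from time $t$ has the form
\[
y\mapsto Y(t,y)=M(h,\sigma)y+\mathcal N(t,y),\qquad
\mathcal N(t,0)=0,\quad|D_y\mathcal N|\le Che^{-\eta/2}|y| .
\]
A bar denotes the corresponding object for the exact flow. By smoothness and the order condition, $M-\bar M$ is $h^{r+1}$ times a smooth function of $(h,\sigma)$, and $\mathcal N-\bar{\mathcal N}=O(h^{r+1}e^{-\eta/2})$ for small $y$. During the step, $\sigma$ becomes $\sigma^+=\sigma/(1+h\sigma)$.

\emph{Step 1: an almost invariant quadratic form.}
Consider a mode with eigenvalue $\omega$. Since the method is presymplectic, its block $M=\Id+hL(h,\sigma)$ has determinant one. It therefore preserves the quadratic form $\det(Ly,y)$. At $h=0$ this form is $\omega y_1^2+\dot\eta\,y_1y_2+y_2^2$. By \eqref{eta}, it is positive definite for small $(h,\sigma)$. Let $\mathsf K(h,\sigma)$ be its positive multiple with the same determinant as
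\[
Q^0=\tfrac12(\omega y_1^2+\gamma y_1y_2+y_2^2).
\]
Then $\partial_\sigma\mathsf K$ is traceless with respect to $\mathsf K$. At $\sigma=0$, composition with $M$ acts on the plane of traceless forms as a rotation by an angle comparable to $h$. So the equation
\[
h^{-1}(X\circ M-X)=\partial_\sigma\mathsf K\circ M\qquad(\sigma=0)
\]
has a unique traceless solution $X(h)$, which is smooth up to $h=0$.

Let $Q(h,\sigma)$ be the Taylor polynomial of $\mathsf K+\sigma^2X$ of degree two in $\sigma$. Since $\sigma^+-\sigma=-h\sigma^2+O(h^2\sigma^3)$, the choice of $X$ gives
\[
\mathcal D:=h^{-1}\big(Q(h,\sigma^+)\circ M-Q(h,\sigma)\big)=O(\sigma^3).
\]
The coefficients of $Q$ depend smoothly on $h$ and on the $2$-jet of $L$ at $\sigma=0$. Hence $Q-\bar Q=O(h^r)$ and $\mathcal D-\bar{\mathcal D}=O(h^r\sigma^3)$. At $\sigma=0$ the exact linear flow preserves $Q^0$, so $\bar Q-Q^0=O(\sigma)$. From now on we sum these forms over all modes.

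\emph{Step 2: bounds on the orbits.}
For small $\sigma$, the form $Q$ is positive definite and changes by a factor $1+O(h\sigma^3)$ in a linear step. So products of consecutive matrices $M$ are uniformly bounded, as are their inverses. The same holds for $\bar M$.

By \eqref{eta}, $e^{-\eta/2}$ is integrable. The variation of constants formula and Gronwall's inequality therefore give, for small $y_0=\bar y_0$,
\begin{equation}\label{phase}
|y_\ell|\asymp|\bar y_\ell|\asymp|y_0|,\qquad|y_\ell-\bar y_\ell|\le Ch^rt_\ell .
\end{equation}
Since $E\asymp e^{-\eta}|y|^2$, this proves the statement about $E$.

\emph{Step 3: the Hamiltonian.}
Write $\widehat H=Q^0(y)+Z(t,y)$. The function $Z$ and its first two derivatives in $y$ are $O(e^{-\eta/2})$. Put $W=Q+Z$ and $\bar W=\bar Q+Z$. Let $G(t,y)=W(t+h,Y(t,y))-W(t,y)$, and define $\bar G$ likewise. The preceding estimates give
\[
|G-\bar G|\le Ch^{r+1}(\sigma^3+e^{-\eta/2}).
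\]
The quadratic part of $\bar G$ is $h\bar{\mathcal D}$. To bound the rest, note that $\dot H=\dot\eta\,e^\eta(f-\frac12|u|^2)$ along the flow, with $\dot\eta=\gamma+a\sigma$. Moreover, $\bar W-H$ is a quadratic form in $y$ with coefficients $O(\gamma+\sigma)$, because $x^ip_i=e^\eta x\cdot u$ in normal coordinates. So the nonquadratic part of $\bar G$ is $O(h(\gamma+\sigma)e^{-\eta/2})$ in $C^1$, and
\[
|D_y\bar G|\le Ch\big(\sigma^3+(\gamma+\sigma)e^{-\eta/2}\big).
\]
Summing the increments and using \eqref{phase}, we obtain
\[
|W(t_\ell,y_\ell)-\bar W(t_\ell,\bar y_\ell)|\le Ch^r\Big(1+\int_0^\infty\big(\sigma^2+(1+\gamma t)e^{-\eta/2}\big)\,dt\Big)\le Ch^r .
\]
Finally, $\widehat H=W-(Q-Q^0)=\bar W-(\bar Q-Q^0)$, and
\[
|(Q-Q^0)(y_\ell)-(\bar Q-Q^0)(\bar y_\ell)|\le Ch^r+C\sigma|y_\ell-\bar y_\ell|\le Ch^r .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

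\begin{proof}
The form $\frac14y^2-\frac23ys^2+\frac12s^4$ is positive definite in $(y,s^2)$. Hence
\[
f\asymp y^2(y^2+s^4),\qquad f_y=y\big((y-s^2)^2+2s^6\big).
\]
The sublevel sets are compact and the critical set is $\{y=0\}$, so Assumption~\ref{ass} holds. Where $s\ne0$, write $y=(1+\vartheta)s^2$. Then
\begin{equation}\label{exder}
f_y=(1+\vartheta)(s^6\vartheta^2+2s^8),\qquad
f_x=s^7\cos x\,(1+\vartheta)^2\big(\tfrac23-\tfrac43\vartheta+6s^2\big).
\end{equation}
On $\vartheta=0$ with $s$ small, $f\asymp s^8$ and $|\grad f|\asymp|s|^7$. This proves (ii) and shows that \eqref{PL} fails.

For (i), consider the gradient flow at small values of $f$. The lines $s=0$ are invariant. Let $\Omega=\{s\ne0,\ |\vartheta|\le1/2\}$. Outside $\Omega$ we have $|f_y|\ge c|y|(y^2+s^4)\ge cf^{3/4}$. So the time spent there with $f\ge\epsilon$ is $O(\epsilon^{-1/2})$.

In $\Omega$ we have $f\asymp s^8$ and $(1+\vartheta)^2(1-2\vartheta)\le1$. By \eqref{exder},
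\[
\dot\vartheta=-\frac{f_y}{s^2}+\frac{2(1+\vartheta)f_x\cos x}{s}
\le-(1+\vartheta)\big(s^4\vartheta^2+\tfrac23s^6-27s^8\big)\le-c(s^4\vartheta^2+s^6).
\]
An orbit thus crosses $\Omega$ at most once. The time it spends there with $f\ge\epsilon$ is at most
\[
C\int_\R\frac{d\vartheta}{\epsilon^{1/2}\vartheta^2+\epsilon^{3/4}}=O(\epsilon^{-5/8}).
\]
Hence $\Rt_{\chi_\tau}(n)=O(n^{-8/5})$. Proposition~\ref{prop:compare} and \eqref{sample} give (i).

For (iii), put $\kappa=h^r\le1/2$. Let $\phi_h$ be the exact time-$h$ flow, in the variables $(q,p)$, of the Hamiltonian with inverse metric
$\left(\begin{smallmatrix}1&-\kappa\\-\kappa&1\end{smallmatrix}\right)$.
This is a presymplectic integrator of order $r$ for the original system, and it has the same equilibria. It is also variational, since it is generated by the exact action of the perturbed Lagrangian.

Fix $h$, and let constants depend on it. The gradient flow of the new metric is $\dot x=-f_x+\kappa f_y$, $\dot y=-f_y+\kappa f_x$. For small $x>0$ and $0\le\vartheta\le\sqrt s$, formula \eqref{exder} gives $f_x=(\frac23+o(1))s^7$ and $0\le f_y\le(1+o(1))s^7$. Therefore
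\[
-\dot x\asymp s^7,\qquad\dot\vartheta=-s^4\vartheta^2+\tfrac23\kappa s^5+o(s^5).
\]
We have $\dot\vartheta>0$ at $\vartheta=0$. At $\vartheta=\sqrt s$ we have $\dot\vartheta\le-s^5/2$, while $\frac d{dt}\sqrt s=O(s^{13/2})$. So this region is forward invariant, and its orbits satisfy $s\asymp t^{-1/6}$ and $f\asymp t^{-4/3}$ as $t\to\infty$.

Proposition~\ref{prop:compare}, applied with the new metric, transfers this lower bound to its damped flow with an arbitrarily small loss in the exponent. The energies of the two metrics are comparable, and (iii) follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{FBGJ} G.~Fran\c ca, A.~Barp, M.~Girolami and M.~I.~Jordan, Optimization on manifolds: A symplectic approach, arXiv:2107.11231.
\bibitem{FJV} G.~Fran\c ca, M.~I.~Jordan and R.~Vidal, On dissipative symplectic integration with applications to gradient-based optimization, \emph{J. Stat. Mech.} (2021), 043402.
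\bibitem{BG} G.~Benettin and A.~Giorgilli, On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms, \emph{J. Stat. Phys.} 74 (1994).
\bibitem{HLW} E.~Hairer, C.~Lubich and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, 2006.
\bibitem{Colombo} L.~Colombo, M.~E.~Eyrea Iraz\'u, D.~Mart\'in de Diego, M.~D.~S\'anchez and M.~Zuccalli, Variational integrators for time-dependent Lagrangian systems on Lie groups, arXiv:2611.25313.
\bibitem{Polyak} B.~T.~Polyak, Some methods of speeding up the convergence of iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4 (1964).
\bibitem{KW} S.~Kassing and S.~Weissmann, Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--\L ojasiewicz inequality, arXiv:2410.16849.
\bibitem{MS} K.~Modin and G.~S\"oderlind, Geometric integration of Hamiltonian systems perturbed by Rayleigh damping, \emph{BIT} 51 (2011).
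\bibitem{MJ} M.~Muehlebach and M.~I.~Jordan, Optimization with momentum: Dynamical, control-theoretic, and symplectic perspectives, \emph{J. Mach. Learn. Res.} 22 (2021).
\bibitem{Orvieto} A.~Orvieto, Heavy-ball acceleration beyond quadratics via Verlet energies, arXiv:2612.10227.
\bibitem{BBJ} P.~B\'egout, J.~Bolte and M.~A.~Jendoubi, On damped second-order gradient systems, \emph{J. Differential Equations} 259 (2015).
\bibitem{Ochs} P.~Ochs, Local convergence of the heavy-ball method and iPiano for non-convex optimization, \emph{J. Optim. Theory Appl.} 177 (2018).
\bibitem{JLL} C.~Josz, L.~Lai and X.~Li, Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients, arXiv:2307.03331.
\bibitem{EC} O.~Elkabetz and N.~Cohen, Continuous vs.\ discrete optimization of deep neural networks, arXiv:2107.06608.
\bibitem{Yomdin} Y.~Yomdin, The geometry of critical and near-critical values of differentiable mappings, \emph{Math. Ann.} 264 (1983).
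\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\bibitem{Giusti} E.~Giusti, \emph{Minimal Surfaces and Functions of Bounded Variation}, Birkh\"auser, 1984.
\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota, Clarke subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007).
\bibitem{SS} E.~Sandier and S.~Serfaty, Gamma-convergence of gradient flows with applications to Ginzburg--Landau, \emph{Comm. Pure Appl. Math.} 57 (2004).
\bibitem{Pilyugin} S.~Yu.~Pilyugin, \emph{Shadowing in Dynamical Systems}, Lecture Notes in Math. 1706, Springer, 1999.
\bibitem{SBC} W.~Su, S.~Boyd and E.~J.~Cand\`es, A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights, \emph{J. Mach. Learn. Res.} 17 (2016).
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
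\bibitem{LS} J.-M.~Lion and P.~Speissegger, A geometric proof of the definability of Hausdorff limits, \emph{Selecta Math.} 10 (2004).
\bibitem{GM} D.~Gromoll and W.~Meyer, On differentiable functions with isolated critical points, \emph{Topology} 8 (1969).
\end{thebibliography}

\end{document}
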